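# The Sure-Thing Principle Forces Nearly Additive Utility When No State Is Influential

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite setting, Savage's qualitative postulates admit preferences with no additive representation. This paper shows that this freedom affects few pairs of acts when no single state is influential. Let acts be drawn from any product distribution. For every $\delta>0$ there is $\varepsilon>0$ such that a complete preorder which violates the sure-thing principle with probability at most $\varepsilon$, and gives every state influence at most $\varepsilon$, agrees with an additive (state-dependent) utility on a random pair of acts with probability at least $1-\delta$. The number $\varepsilon$ does not depend on the states, the consequences or the distribution. If indifference is rare, only strict reversals of preference need to be counted as violations. Two further results hold for uniformly drawn acts, boundedly many consequences and no influential state. Savage's first five postulates yield approximate subjective expected utility, and a Sugeno utility with few reversals is close to a nondecreasing function of the probability of reaching one target. The proofs use compactness and give no explicit value of $\varepsilon$.

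## 1 INTRODUCTION

The derivation of expected utility in [Savage 1954] needs infinitely many states. Versions with finitely many states use a connected set of consequences instead [Debreu 1960, Wakker 1989, Gul 1992]. When both sets are finite, the conclusion is false: [Kraft, Pratt, & Seidenberg 1959] refuted a conjecture of de Finetti with a comparative probability on five states that no probability represents. Additivity then amounts to a family of cancellation conditions [Scott 1964], whose required length grows with the number of states [Fishburn 1997].

Qualitative decision theory works in this finite setting. [Dubois, Prade, & Sabbadin 1998] give up the sure-thing principle, axiomatize the Sugeno integral and the possibilistic utilities, and leave open the treatment of conditional acts. The possibilistic utilities do support conditioning in a weak sense, since changing a common part of two acts never reverses a strict preference. They turned out to be coarsenings of expected utilities [Fargier & Sabbadin 2005]. For continuous and symmetric preferences, the same weak principle leads to minima, maxima, sums and their combinations [Segal & Sobel 2002].

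A basic question therefore remains. How much room does a finite setting leave for a decision rule that has conditional preferences and is not additive? A failed cancellation condition does not answer it, because it may involve only a handful of acts. We measure instead the probability that an axiom, or a representation, fails on randomly drawn acts. Savage's continuity postulate is replaced by the requirement that changing the consequence in any one state seldom changes a comparison. For complete preorders satisfying this requirement, we prove the following.

1. Under any product distribution, rare violations of the sure-thing principle force closeness to an additive utility. So do rare strict reversals, if ties are also rare. The tolerance is uniform over all finite decision problems (Theorem 1).
2. If the probabilities of consequences are bounded below, rare reversals alone force closeness to a nondecreasing function of an explicit additive utility (Theorem 2).
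3. For uniformly drawn acts and boundedly many consequences, Savage's first five postulates force closeness to subjective expected utility (Theorem 3). In particular, de Finetti's conjecture holds on most pairs of events when no state is influential.
4. Under the assumptions of item 2, a Sugeno utility is close to a nondecreasing function of the probability of reaching a single target (Theorem 4).

Average-case axioms are familiar in social choice [Kalai 2002, Filmus et al. 2020]. In decision theory, [Chambers & Echenique 2025] obtain approximate representations from bounds on the *size* of violations, whereas we bound their *frequency* and allow them to be arbitrarily severe. The explicit utility of item 2 is analogous to the Chow parameters used to recognize halfspaces with small influences [Matulef et al. 2010]. To our knowledge, the approximate representations above are new even when the sure-thing principle holds exactly.

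Section 2 gives the definitions. Section 3 shows that a preference with few reversals and no influential state nearly depends on boundedly many additive statistics. Section 4 passes to a limit with a Gaussian part and a Poisson part. In that limit there is room to realize cancellation conditions of any length, which is done in Section 5. Section 6 treats expected utility and Sugeno integrals, and Section 7 gives counterexamples to stronger statements.

## 2 SAVAGE'S AXIOMS FOR RANDOM ACTS

Let $S$ be a finite set of states and $X$ a finite set of consequences. An act is a map $f:S\to X$. The act $fAg$ equals $f$ on $A$ and $g$ on the complement $\overline A$. Consequences are identified with constant acts, and so are ordered by the preference $\preceq$. An event is null if changes on it always leave the decision-maker indifferent.

**Sav 1** *Ranking:* $\preceq$ is a complete preorder on $X^S$.

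**Sav 2** *Sure-thing principle:* $fAh\preceq gAh\Rightarrow fAh'\preceq gAh'$.

**Sav 3** *Monotonicity:* for non-null $A$ and $x,y\in X$, $xAh\preceq yAh\Leftrightarrow x\preceq y$.

**Sav 4** *Independence of stakes:* for consequences $x\succ x'$ and $y\succ y'$, $xAx'\preceq xBx'\Leftrightarrow yAy'\preceq yBy'$.

**Sav 5** *Non-triviality:* $x\succ y$ for some $x,y\in X$.

Say that $f$ is at least as good as $g$ given $A$ if $fAh\succeq gAh$ for all $h$. These conditional preferences are complete exactly when the following weakening of **Sav 2** holds.

**WS 2** *No reversal:* $fAh\succ gAh\Rightarrow fAh'\succeq gAh'$.

We assume **Sav 1** throughout. Fix a product distribution $P=\bigotimes_sP_s$ on acts. It describes how questions are put to the decision-maker and has no connection with her beliefs. Acts of probability zero are ignored. A *$p$-random event* contains each state independently with probability $p$. Put $c(f,g)=1,0,-1$ according as $f\succ g$, $f\sim g$, $f\prec g$.

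**Definition 1** *Rates:* Let $f,g,h,h'$ be independent acts of law $P$, and let $A$ be an independent $\frac12$-random event. The *failure rate*, *reversal rate* and *indifference rate* are
$$\varphi=\Pr[c(fAh,gAh)\ne c(fAh',gAh')],$$
$$\rho=\Pr[c(fAh,gAh)\,c(fAh',gAh')=-1],\qquad \iota=\Pr[f\sim g].$$

Thus $\rho\le\varphi$. Axiom **Sav 2** gives $\varphi=0$, and **WS 2** gives $\rho=0$.

**Definition 2** *Influence:* Let $f^s$ be $f$ with its consequence at $s$ redrawn independently. The *maximal influence* is
$$\tau=\max_s\Pr[c(f,g)\ne c(f^s,g)].$$

Savage's sixth postulate makes each strict preference survive a change on any cell of a suitable partition. A small $\tau$ is a finite counterpart: most comparisons survive a change at any given state.

**Definition 3** *Distance:* For $V:X^S\to\mathbb R$,
$$d(\preceq,V)=\Pr[c(f,g)\ne\operatorname{sgn}(V(f)-V(g))].$$
The function $V$ is *additive* if $V(f)=\sum_sv_s(f(s))$.

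We shall work with the *rank* $U(f)=\mathbb E_g\,c(f,g)\in[-1,1]$, which has mean zero. If $f\succ g$, then $U(f)-U(g)\ge P\{h:g\preceq h\preceq f\}$. Hence $U$ represents $\preceq$ and has two further properties.

**(R1)** If the acts with rank in an interval of length $\gamma$ are not all indifferent, their total probability is at most $\gamma$.

**(R2)** For independent $f,g$, $\Pr[0<|U(f)-U(g)|\le\gamma]\le2\gamma$.

We also use the Hoeffding decomposition $U=\sum_{W\subseteq S}U_W$. Here $U_W$ depends only on the states in $W$ and has mean zero in each of them. The terms are orthogonal in $L^2(P)$. Writing $\mathbb E_s$ for the average over $f(s)$, we have
$$U-\mathbb E_sU=\sum_{W\ni s}U_W,\qquad \|U-\mathbb E_sU\|^2=\tfrac12\mathbb E(U(f)-U(f^s))^2\le2\tau.\tag{1}$$

## 3 PREFERENCES WITH FEW REVERSALS

All four theorems are proved by contradiction. Until the end of Section 6, we therefore consider a sequence of problems $(S,X,P,\preceq)$ with
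$$\tau\to0,\qquad\rho\to0.$$
The index $n$ is usually omitted, and we pass to subsequences freely.

We need one consequence of reverse hypercontractivity [Mossel, Oleszkiewicz, & Sen 2013]. Let $h$ have any finite product distribution. Obtain $h'$ by keeping each coordinate independently with probability $\theta\le\frac12$ and redrawing it otherwise. Then, for all sets $B,B'$,
$$\Pr[h\in B,\ h'\in B']\ge(\Pr[h\in B]\Pr[h\in B'])^4.\tag{2}$$
This is their two-function inequality with both exponents equal to $\frac14$, which is valid for $\theta\le(\frac34)^2$.

The first lemma extends the hypothesis to small events and to dependent pairs of acts. Put $U^I(f)=\mathbb E_hU(fIh)$.

**Lemma 1** *Fix $0<p\le\frac12$ and $\gamma>0$. Let $I$ be $p$-random. Given $I$, let $f$ and $g$ each have law $P$, with any dependence between them. Let $h,h'$ be fresh independent acts. Put $D(h)=U(fIh)-U(gIh)$. Then:*

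*(i) $\Pr[D(h)>\gamma,\ D(h')<-\gamma]\to0$.*

*(ii) If $\varphi\to0$ and $C=C_n$ is an indifference class, then $\Pr[D(h)>\gamma,\ fIh'\in C,\ gIh'\in C]\to0$.*

*(iii) $\mathbb E|D(h)|\le\mathbb E|U^I(f)-U^I(g)|+o(1)$.*

**Proof.** First let $p=\frac12$. Take a finite grid meeting every open subinterval of $[-1,1]$ of length $\gamma$. Given $I,h,h'$ and grid points $\alpha,\beta$, define sets of acts
$$B_+=\{e:U(eIh)>\alpha,\ U(eIh')<\beta\},\qquad B_-=\{e:U(eIh)<\alpha,\ U(eIh')>\beta\}.$$
Every pair in $B_+\times B_-$ gives a reversal, so $\mathbb E[P(B_+)P(B_-)]\le\rho$. Whatever the dependence between $f$ and $g$,
$$\Pr[f\in B_+,\ g\in B_-]\le\mathbb E\min(P(B_+),P(B_-))\le\sqrt\rho.$$
Summing over the grid proves (i). For (ii), replace both conditions involving $\beta$ by $eIh'\in C$, and replace $\rho$ by $\varphi$.

Now let $p<\frac12$. Enlarge $I$ to a $\frac12$-random event $A$ by adding each other state with probability $\theta=(\frac12-p)/(1-p)$. Apply the first case to $A$ and the pair $(fIe,gIe)$, where $e$ is a fresh act. This proves (i) and (ii) with $(h,h')$ replaced by $(eAh,eAh')$. Given $I,f,g$, these two acts are correlated on $\overline I$ as in (2). Inequality (2) and Jensen's inequality give (i) and (ii) for independent $h,h'$.

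Finally, conditionally on $I,f,g$,
$$\mathbb E_h|D|-|\mathbb E_hD|=2\min(\mathbb E_hD^+,\mathbb E_hD^-)\le2\gamma+4\sqrt{\Pr\nolimits_h[D>\gamma]\Pr\nolimits_h[D<-\gamma]}.$$
Average, use (i), and let $\gamma\to0$ to get (iii). □

The next argument adapts the proof in [Peres 2004] that weighted majorities are stable under noise.

**Lemma 2** *For every $k\ge2$, $\limsup\sum_{|W|>k}\|U_W\|^2\le3/\sqrt k$.*

**Proof.** Use Lemma 1 with $p=1/k$ and independent $f,g$. We have
$$\mathbb E(U^I(f)-U^I(g))^2=2\sum_{W\ne\emptyset}p^{|W|}\|U_W\|^2\le2p.$$
Since $|D|\le2$, it follows that
$$\sum_W\big(1-(1-p)^{|W|}\big)\|U_W\|^2=\tfrac12\mathbb ED^2\le\mathbb E|D|\le\sqrt{2p}+o(1).$$
The coefficient on the left is at least $1-e^{-1}$ when $|W|>k$. □

**Definition 4** *Array:* An array gives, for each problem in the sequence, functions $z_s:X\to[-1,1]$ with $\mathbb Ez_s=0$, $\sum_s\mathbb Ez_s^2\le1$ and $\max_s\mathbb Ez_s^2\to0$. Its *sum* is $\sum_sz_s(f(s))$.

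By (1), the functions $v_s(x)=\mathbb E[U(f)\mid f(s)=x]$ form an array. We denote its sum by $V_0$.

**Lemma 3** *Along a subsequence, there are arrays $z_1,z_2,\dots$ with sums $Z^n=(Z_1^n,Z_2^n,\dots)$, where $Z_1^n=V_0$, and continuous functions $\Phi_m$ with values in $[-1,1]$, such that*
$$\limsup_n\mathbb E|U-\Phi_m(Z^n)|\le1/m\qquad(m\ge1).$$
*Each $\Phi_m$ involves finitely many coordinates and does not depend on $n$.*

**Proof.** By Lemma 2, the main task is to approximate $U^{(k)}=\sum_{|W|=k}U_W$ for fixed $k\ge1$.

*Low rank across a random event.* Let $A$ be $\frac12$-random. Cut $[-1,1]$ into $b=\lceil2/\gamma\rceil$ intervals of length at most $\gamma$. Let $Y_A$ be the conditional expectation of $U(f)$ given the interval containing $U^A(f)$ and the restriction of $f$ to $\overline A$. Apply Lemma 1(iii) to acts $f,g$ that are conditionally independent copies given this interval. It yields
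$$\mathbb E_A\|U-Y_A\|^2=\tfrac12\mathbb ED^2\le\gamma+o(1).$$
Moreover $|Y_A|\le1$, and $Y_A$ is a sum of at most $b$ products of a function on $A$ and a function on $\overline A$.

*Averaging over the event.* Let $\mathcal H=\bigoplus_s\mathcal H_s$, where $\mathcal H_s$ consists of the mean-zero functions in $L^2(P_s)$. For a function $Y$ of acts, let $T(Y)\in\mathcal H^{\otimes k}$ have component $Y_{\{s_1,\dots,s_k\}}$ at distinct $s_1,\dots,s_k$, and zero elsewhere. This tensor is symmetric, and $\|T(Y)\|\le\sqrt{k!}\,\|Y\|$. Let $T^A(Y)$ retain only the components with $s_1\in A$ and $s_2,\dots,s_k\notin A$.

View these tensors as matrices in $\mathcal H\otimes\mathcal H^{\otimes(k-1)}$. Then $T^A(Y_A)$ has rank at most $b$, so its nuclear norm (the sum of its singular values) is at most $\sqrt{b\,k!}$. Put $T=T(U)$ and $T'=2^k\mathbb E_AT^A(Y_A)$. Since $T=2^k\mathbb E_AT^A(U)$, convexity of norms gives
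$$\|T'\|_{\rm nuc}\le2^k\sqrt{b\,k!},\qquad\|T-T'\|\le2^k\sqrt{k!\,(\gamma+o(1))}.$$
Write the singular value decomposition $T=\sum_ia_i\,e_i\otimes e_i'$, and let $T_<$ be its part with $a_i<a$. Then
$$\|T_<\|^2=\langle T_<,T\rangle\le a\|T'\|_{\rm nuc}+\sqrt{k!}\,\|T-T'\|.$$
Choosing $\gamma$ and then $a$ makes $\limsup\|T_<\|$ as small as desired. At most $k!/a^2$ indices have $a_i\ge a$. Let $\Pi$ project on the span of the corresponding $e_i$. By symmetry of $T$,
$$\|T-\Pi^{\otimes k}T\|\le k\|T_<\|.$$

*The retained vectors give arrays.* Since $a_ie_i$ is the contraction of $T$ with the unit vector $e_i'$, the Cauchy–Schwarz inequality gives
$$a_i^2\,e_{i,s}(x)^2\le(k-1)!\ \mathbb E\big[(U-\mathbb E_sU)^2\mid f(s)=x\big].$$
So the retained functions $e_{i,s}$ are uniformly bounded, and $\max_s\mathbb Ee_{i,s}^2\to0$ by (1). Also $\sum_s\mathbb Ee_{i,s}^2=1$.

For $t\in\mathcal H^{\otimes k}$ put
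$$J(t)(f)=\frac1{k!}\sum_{s_1,\dots,s_k\text{ distinct}}t_{s_1\dots s_k}(f(s_1),\dots,f(s_k)).$$
Then $\|J(t)\|\le\|t\|$ and $J(T)=U^{(k)}$. Hence $J(\Pi^{\otimes k}T)$ approximates $U^{(k)}$. It is a combination of boundedly many terms $J(e_{i_1}\otimes\dots\otimes e_{i_k})$ with bounded coefficients. By inclusion–exclusion over coincidences of states, each term is a fixed polynomial in the sums
$$\sum_s\prod_{j\in B}e_{i_j,s}(f(s)),\qquad\emptyset\ne B\subseteq\{1,\dots,k\}.$$
Their means vanish when $|B|=1$, and are bounded by Cauchy–Schwarz otherwise. After centering and division by a constant, each is the sum of an array.

Thus, to any fixed accuracy in $L^2$, $U$ is a polynomial of bounded degree and bounded coefficients in boundedly many array sums. Pass to a subsequence on which the coefficients converge. The sums are tight, so the limiting polynomial, truncated to $[-1,1]$, has asymptotically at least the same accuracy in $L^1$. Diagonalize over the accuracies $1/m$, and put $V_0$ first in the list. □

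Related decompositions of tensors appear in [De & Servedio 2014]. For continuous products, the link between noise stability and additive statistics is developed in [Tsirelson 2004].

## 4 THE LIMIT OF THE DECISION PROBLEMS

Let $K=[-1,1]^{\mathbb N}$, which is compact for the norm $|y|^2=\sum_{j\ge1}2^{-j}y_j^2$. Each state has a random *mark* $y_s=(z_{j,s}(f(s)))_j\in K$, and
$$\sum_s\mathbb E|y_s|^2\le1,\qquad\max_s\mathbb E|y_s|^2\to0.\tag{3}$$
Let $\nu_n$ be the sum of the laws of the marks. Along a subsequence, $|y|^2\nu_n$ converges weakly on $K$. Write its limit as $|y|^2\nu$ on $K\setminus\{0\}$. We may also assume that the limits
$$\Gamma_{ij}=\lim_n\int y_iy_j\,d\nu_n-\int y_iy_j\,d\nu$$
exist. The matrix $\Gamma$ is positive semidefinite, being a limit of second-moment matrices over shrinking balls around $0$.

Let $(G_j)$ be a centered Gaussian sequence with covariance $\Gamma$. Let $\xi=(\xi_i)$ be its Gram–Schmidt orthonormalization, which may be finite or empty. Each $G_j$ is a finite linear combination of the $\xi_i$, and conversely.

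**Definition 5** *Limit act:* A limit act is a pair $\omega=(\xi,N)$, where $N$ is a locally finite point measure on $K\setminus\{0\}$. Under the law $\lambda_p$, $p>0$, the $\xi_i$ are independent centered normal variables of variance $p$, and $N$ is an independent Poisson process of intensity $p\nu$. Under $\lambda_p$ put
$$Z_j=G_j+\int y_j\,d(N-p\nu).$$

Limit acts are added componentwise. We have $\lambda_p*\lambda_{p'}=\lambda_{p+p'}$, and $Z$ is almost surely additive for such independent sums. Addition will correspond to compounding acts on disjoint events.

A *test function* is $\chi(y)=\langle\theta,y\rangle+\chi_0(y)$, where $\theta$ is finitely supported and $\chi_0$ is bounded, measurable, $\nu$-almost everywhere continuous and zero near $0$. Its *statistic* on an event $I$ is $\sum_{s\in I}\chi(y_s)$, an additive function of the act. Its statistic at a limit act is $\langle\theta,Z\rangle+\int\chi_0\,dN$.

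**Lemma 4** *There is a measurable function $u$ of limit acts, with values in $[-1,1]$, with the following properties.*

*(i) Let $I$ be $p$-random, $0<p<1$, and let $f_1,\dots,f_l$ be independent acts. Let $a_j\sim\lambda_p$ and $w_j\sim\lambda_{1-p}$ be independent. Any finitely many statistics of the $f_j$ on $I$ and on $\overline I$, together with the ranks $U(f_jIf_{j'})$, converge jointly in law to the statistics of the $a_j$ and the $w_j$, together with the values $u(a_j+w_{j'})$.*

*(ii) For independent acts $f,g$, the comparison $c(f,g)$ converges in law, jointly with their statistics on $S$, to $\operatorname{sgn}(u(\omega)-u(\omega'))$, where $\omega,\omega'\sim\lambda_1$ are independent.*

**Proof.** Since marks are centered,
$$\sum_s(\mathbb Ee^{i\chi(y_s)}-1)=\int(e^{i\chi}-1-i\langle\theta,y\rangle)\,d\nu_n.$$
The integrand is $O(|y|^2)$, and equals $-\frac12\langle\theta,y\rangle^2+O(|y|^3)$ near $0$. So the integral tends to
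$$\psi(\chi)=-\tfrac12\theta^{\sf T}\Gamma\theta+\int(e^{i\chi}-1-i\langle\theta,y\rangle)\,d\nu.$$
The joint characteristic function of the statistics has the form
$$\prod_s\Big[p\prod_j\mathbb Ee^{i\chi_j(y_s)}+(1-p)\prod_j\mathbb Ee^{i\chi_j'(y_s)}\Big].$$
Each expectation is $1+O(\mathbb E|y_s|^2)$. By (3), the product tends to $\exp\sum_j(p\psi(\chi_j)+(1-p)\psi(\chi_j'))$, which is the characteristic function of the stated limit.

In particular $Z^n$ converges in law to $Z$. By Lemma 3, $\Phi_m(Z)$ is then a Cauchy sequence in $L^1(\lambda_1)$. Let $u$ be its limit. Every compound act $f_jIf_{j'}$ has law $P$, so its rank is approximated by $\Phi_m$ of its statistics. Letting $n\to\infty$ and then $m\to\infty$ proves (i).

By (R2), $c(f,g)$ equals the truncation of $(U(f)-U(g))/\gamma$ to $[-1,1]$, except with probability at most $2\gamma$. Letting $n\to\infty$ and then $\gamma\to0$ proves (ii). □

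An *atom* is a number $\alpha$ with $\lambda_1\{u=\alpha\}>0$. For $0<p\le\frac12$ define the conditional comparison
$$c_p(a,b)=\operatorname{sgn}\int\big(u(a+w)-u(b+w)\big)\,d\lambda_{1-p}(w).$$

**Lemma 5** *Let $a,b,w$ be independent, with laws absolutely continuous with respect to $\lambda_p,\lambda_p,\lambda_{1-p}$. Almost surely:*

*(i) The sign of $u(a+w)-u(b+w)$ is $c_p(a,b)$ or $0$.*

*(ii) Provided $\varphi\to0$ or $\iota\to0$, if $u(a+w)=u(b+w)$ and this value is an atom, then $c_p(a,b)=0$.*

**Proof.** It suffices to treat the laws $\lambda_p,\lambda_p,\lambda_{1-p}$ themselves. Put $D(w)=u(a+w)-u(b+w)$, and let $w'$ be an independent copy of $w$. The condition in Lemma 1(i) is open. Lemma 4 and the portmanteau theorem therefore give
$$\Pr[D(w)>0,\ D(w')<0]=0.\tag{4}$$
So, for almost all $(a,b)$, $D$ is almost everywhere nonnegative or almost everywhere nonpositive. This is (i).

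Let $\alpha$ be an atom of mass $m$, and let $\gamma<m/4$. For large $n$, the acts with $|U-\alpha|<\gamma$ have probability more than $m/2$. By (R1) they form one indifference class. If $\iota\to0$ this is impossible, so there are no atoms and (ii) is empty. If $\varphi\to0$, apply Lemma 1(ii) to this class and pass to the limit in the same way. Using the symmetry between $a$ and $b$, we get
$$\Pr[D(w)\ne0,\ u(a+w')=u(b+w')=\alpha]=0.$$
When $c_p(a,b)\ne0$, the event $D(w)\ne0$ has positive conditional probability. Since there are countably many atoms, (ii) follows. □

We shall also use a standard fact. Absolute continuity with respect to $\lambda_p$ is preserved by shifting finitely many $\xi_i$ by constants. It is also preserved by adding to $N$ an independent point whose law is absolutely continuous with respect to $\nu$. Hence a limit act on an arbitrarily small event can carry any prescribed finite perturbation. This takes the place of Savage's infinite state space.

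## 5 AXIOMATIZATION OF NEARLY ADDITIVE UTILITY

**Theorem 1** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let $S$ and $X$ be finite, let $P$ be a product distribution on $X^S$, and let $\preceq$ be a complete preorder with $\tau\le\varepsilon$. Suppose that either*

*(a) $\varphi\le\varepsilon$, or*

*(b) $\rho\le\varepsilon$ and $\iota\le\varepsilon$.*

*Then $d(\preceq,V)\le\delta$ for some additive $V$.*

**Proof.** Otherwise there is a sequence with $\tau,\rho\to0$, and with $\varphi\to0$ or $\iota\to0$, whose distance from additive functions stays above a fixed positive number. Take its limit. For arbitrary $\eta>0$, we construct in four steps additive functions at distance at most $13\eta+o(1)$, which is a contradiction.

**Step 1.** *Limit acts are summarized by integer vectors.*

Partition $[-1,1]$ into finitely many intervals, each of which is a single atom or has probability at most $\eta$ under the law of $u$. Number them increasingly, and let $q(\omega)$ be the number of the interval containing $u(\omega)$.

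By martingale convergence, $q$ agrees with probability greater than $1-\eta$ with a function $\bar q$ of the following data:

- the cell containing $(\xi_1,\dots,\xi_d)$ in a dyadic grid, for some finite $d\ge0$;
- the counts $N(C_1),\dots,N(C_M)$, where the $C_i$ partition a set $K_0=\{|y|>r_0\}$ with $r_0>0$.

As $\nu(K_0)$ is finite, we can refine the partition so that $\sum\nu(C_i)^2\le\eta/2$, the sum being over the cells that are not singletons. Call these cells *light*. Discard cells of measure zero.

The *head* $x$ of $\omega$ consists of $\xi_1,\dots,\xi_d$ and the points in $K_0$. The *remainder* $\omega-x$ is independent of it. For $\gamma>0$, let $\zeta_p$ be the law of a limit act whose head is distributed as under $\lambda_{\gamma p}$ and whose independent remainder is distributed as under $\lambda_p$. Nondegenerate normal laws on $\mathbb R^d$ are mutually equivalent, and so are Poisson laws with proportional finite intensities. Therefore
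$$\zeta_p\text{ is equivalent to }\lambda_p,\qquad\zeta_p*\zeta_{p'}=\zeta_{p+p'}.$$

Let $[x]$ be $x$ with its Gaussian coordinates rounded to the nearest point of $\beta\mathbb Z^d$. The *pattern* $k\in\mathbb Z^d\times\mathbb N^M$ of $\omega$ lists the rounded coordinates divided by $\beta$, followed by the counts. Write $\bar q(k)$ for $\bar q([x])$. We can choose $\gamma$, and then $\beta$ with $\beta\sqrt d\le\eta$, so that for $\omega\sim\lambda_1$ and an independent $w\sim\zeta_1$,
$$\Pr[q(\omega)\ne\bar q(k)]\le\eta,\qquad\Pr[q([x]+w)\ne\bar q(k)]\le\eta.\tag{5}$$
To see this, let $\beta\to0$ and then $\gamma\to0$. The law of $[x]+w$ tends to $\lambda_1$ in total variation. The head of $w$ has no points with probability tending to one, and its Gaussian part tends to zero. Since $\bar q$ is almost everywhere locally constant in $\xi$, we have $\bar q([x]+w)=\bar q([x])=\bar q(x)$ with probability tending to one.

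**Step 2.** *Most comparisons of patterns can be reproduced on arbitrarily small events.*

Let $k,k'$ be independent patterns, and put $\bar c(k,k')=\operatorname{sgn}(\bar q(k)-\bar q(k'))$. Fix a finite set of patterns of probability at least $1-\eta/2$. Call $(k,k')$ *regular* if:

- both patterns belong to that set;
- each light cell has total count at most one in $k$ and $k'$ together;
- when $\bar q(k)=\bar q(k')$, the corresponding interval is a single atom.

These conditions fail with probabilities at most $\eta$, $\eta$ and $3\eta$. The second bound holds because a Poisson variable of mean $2\nu(C_i)$ exceeds one with probability at most $2\nu(C_i)^2$. The third follows from (5) and the choice of intervals. So the regular pairs form a finite set of probability at least $1-5\eta$.

Fix $r\ge2$ and $p=1/r$. Draw a tuple
$$\mathbf y=(y^1,\dots,y^M,w,w')$$
with independent coordinates, where $y^i$ has law $\nu(\cdot\mid C_i)$ and $w,w'\sim\zeta_p$. Let $x_{\mathbf y}(k)$ be the rounded head of pattern $k$ whose points in $C_i$ are all placed at $y^i$. Let $\mathcal G(\mathbf y)$ be the set of regular pairs such that
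$$c_p(x_{\mathbf y}(k)+w,\ x_{\mathbf y}(k')+w')=\bar c(k,k')=c_p(x_{\mathbf y}(k)+w',\ x_{\mathbf y}(k')+w).\tag{6}$$
This set is symmetric under exchange of $k$ and $k'$.

For a fixed regular pair, $a=x_{\mathbf y}(k)+w$ and $b=x_{\mathbf y}(k')+w'$ are independent, since they share no light cell and the points of singleton cells are deterministic. Their laws are absolutely continuous with respect to $\lambda_p$. Draw $w''\sim\zeta_{1-p}$ independently. No light cell is used twice, so $a+w''$ has the conditional law, given the pattern $k$, of the variable $[x]+w$ in (5). The same holds for $b+w''$ and $k'$.

If $q(a+w'')=\bar q(k)$ and $q(b+w'')=\bar q(k')$, then $c_p(a,b)=\bar c(k,k')$ almost surely. This is Lemma 5(i) when the two intervals differ, and Lemma 5(ii) when they coincide. By (5), for each equality in (6), the probability that the pair is regular and the equality fails is at most $2\eta$. The expected probability of $\mathcal G(\mathbf y)$ is therefore at least $1-9\eta$.

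There are finitely many sets of regular pairs. Hence there is one set $\mathcal G$, of probability at least $1-9\eta$, such that
$$\Pr[\mathcal G(\mathbf y)=\mathcal G]>0\quad\text{for infinitely many }r\in\{2!,3!,4!,\dots\}.\tag{7}$$

**Step 3.** *The comparisons in $\mathcal G$ satisfy every cancellation condition.*

We claim that some linear form $\ell$ satisfies
$$\operatorname{sgn}\ell(k-k')=\bar c(k,k')\quad\text{for all }(k,k')\in\mathcal G.\tag{8}$$
Suppose not. The theorem of the alternative for finitely many integer vectors [Scott 1964] gives a list $(k_j,k_j')_{j\le r}$ of pairs of $\mathcal G$, with repetitions allowed, such that
$$\sum_jk_j=\sum_jk_j',\qquad\bar c(k_j,k_j')\ge0\ \text{ for all }j,\qquad\bar c(k_1,k_1')=1.$$
By repeating the list, we may assume that its length $r$ satisfies (7). Put $p=1/r$.

Draw $2r$ independent copies of each coordinate of $\mathbf y$. Let $E$ be the event that every tuple formed by choosing one copy of each coordinate satisfies $\mathcal G(\mathbf y)=\mathcal G$. Applying Jensen's inequality to one coordinate at a time, as in [Erdős 1964], gives
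$$\Pr[E]\ge\Pr[\mathcal G(\mathbf y)=\mathcal G]^{(2r)^{M+2}}>0.$$

A light cell $C_i$ occurs the same number $m_i\le r$ of times among the $k_j$ as among the $k_j'$. Color $m_i$ copies of $y^i$ red and $m_i$ other copies blue. Let $w_j,w_j'$ be the $j$-th copies of $w,w'$. Form four families of limit acts as follows. Each family uses every copy of its color exactly once.

| Limit act | Pattern of the rounded head | Points in light cells | Added term |
|---|---|---|---|
| $a_j$ | $k_j$ | red | $w_j$ |
| $b_j$ | $k_j'$ | blue | $w_j'$ |
| $a_j'$ | $k_j$ | blue | $w_j'$ |
| $b_j'$ | $k_j'$ | red | $w_j$ |

By regularity, each pair $(a_j,b_j)$ or $(a_j',b_j')$ uses at most one copy of each coordinate of $\mathbf y$. So (6) gives, on $E$,
$$c_p(a_j,b_j)=c_p(a_j',b_j')=\bar c(k_j,k_j')\ge0.$$
Because the patterns balance, we can put
$$\Omega=\sum_ja_j=\sum_jb_j',\qquad\Omega'=\sum_jb_j=\sum_ja_j'.$$

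The $2r$ limit acts $a_j,b_j$ are independent, with laws absolutely continuous with respect to $\lambda_p$. Lemma 5 thus applies to each replacement of $a_j$ by $b_j$ in the chain
$$\Omega_j=b_1+\dots+b_j+a_{j+1}+\dots+a_r\qquad(0\le j\le r).$$
Almost surely on $E$,
$$u(\Omega)=u(\Omega_0)\ge u(\Omega_1)\ge\dots\ge u(\Omega_r)=u(\Omega').$$
The same argument for $a_j',b_j'$ gives $u(\Omega')\ge u(\Omega)$. So all the values $u(\Omega_j)$ coincide almost surely on $E$.

Now $\Omega$ and $\Omega'$ are independent, and their laws are absolutely continuous with respect to $\lambda_1$. Hence, almost surely, if $u(\Omega)=u(\Omega')$ then this value is an atom. Lemma 5(ii), applied to $\Omega_0$ and $\Omega_1$, gives $c_p(a_1,b_1)=0$ almost surely on $E$. But $c_p(a_1,b_1)=1$ on $E$, and $\Pr[E]>0$. This contradiction proves (8).

**Step 4.** *Return to the finite problems.*

Let $\omega,\omega'\sim\lambda_1$ be independent, with patterns $k,k'$. By (5), (8) and regularity, $u(\omega)-u(\omega')$ has the sign of $\ell(k-k')$ with probability at least $1-11\eta$. Omitting the rounding turns $\ell(k)$ into a function
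$$L(\omega)=\sum_{i\le d}t_i\xi_i+\sum_{i\le M}\ell_iN(C_i).$$
If $t=0$, nothing changes. Otherwise, omitting the rounding changes the difference by at most $\|t\|\beta\sqrt d$, while $L(\omega)-L(\omega')$ has density at most $1/(2\sqrt\pi\|t\|)$. So the sign changes with probability at most $\eta$.

We now replace $L$ by the statistic of a test function $\chi$, changing the sign with further probability at most $\eta$. Approximate each $C_i$ in $\nu$-measure by a set that is bounded away from $0$ and has $\nu$-null boundary. If $t=0$, this is enough. If $t\ne0$, also write
$$\sum_it_i\xi_i=\langle\theta,Z\rangle-\int\langle\theta,y\rangle\,d(N-\nu),$$
and restrict the integral to the complement of a small ball with $\nu$-null boundary. The restricted integrals converge in $L^2$, and their compensating constants cancel in comparisons. Since $L(\omega)\ne L(\omega')$ almost surely in this case, the signs converge in probability.

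Let $V(f)=\sum_s\chi(y_s)$, which is additive. The sign of $V(f)-V(g)$ converges in law, jointly with $c(f,g)$, by Lemma 4(ii). When $t\ne0$, this is because the limiting difference has a density. When $t=0$, it is because $V$ is a fixed linear function of integer counts that converge jointly. Hence $d(\preceq,V)\le13\eta+o(1)$. □

**Remark:** Case (b) includes qualitative rules. Consider the Wald criterion on uniformly drawn acts, with many states and far more ranked consequences than states. It has no reversals, few ties and small influences. Its additive approximation is of the big-stepped kind studied in [Fargier & Sabbadin 2005]. The Poisson part of the limit is what lets a single proof cover both such rules and ordinary averages.

## 6 FROM ADDITIVE UTILITY TO EXPECTED UTILITY AND SUGENO INTEGRALS

If no consequence is rare, the Poisson part disappears and the utility can be written down. Recall that
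$$V_0(f)=\sum_sv_s(f(s)),\qquad v_s(x)=\mathbb E[U(f)\mid f(s)=x].$$
The number $v_s(x)$ is the average result of comparing a random act that gives $x$ at $s$ with an independent random act.

**Lemma 6** *Suppose that $P_s(x)\ge\kappa>0$ for all $s,x$ along the sequence. Then either $u$ is constant, or $Z_1$ is a nondegenerate normal variable and $u=\Psi(Z_1)$ with $\Psi$ nondecreasing and nonconstant. In the second case $U-\Psi(V_0)\to0$ in probability, and if $\varphi\to0$ then $\Psi$ is strictly increasing.*

**Proof.** By (3), the marks tend to zero uniformly, so $\nu=0$. Fix a coordinate $i$ and a number $t>0$, and write $\omega^t$ for $\omega$ with $\xi_i$ increased by $t$. Put
$$B_\pm=\{\omega:\pm(u(\omega^t)-u(\omega))>0\}.$$
The first paragraph of the proof of Lemma 1, with a rational grid, extends (4) to dependent pairs with absolutely continuous marginals. Apply this to $(a^t,a)$, where $a\sim\lambda_{1/r}$ and $r\ge2$. We get
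$$\Pr[a+w\in B_+,\ a+w'\in B_-]=0.$$
A limit act of law $\lambda_1$ is a sum of $r$ independent copies of $a$. By orthogonality, $\Pr[a+w\in B_\pm\mid a]$ thus has variance at most $1/r$. It follows that $\lambda_1(B_+)\lambda_1(B_-)\le1/r$ for every $r$. So one of $B_+,B_-$ is null.

The same alternative holds along some sequence $t\downarrow0$. It then holds for all positive integer multiples of these numbers, and for all $t>0$ by continuity of translation in measure. So $u$ is almost everywhere monotone in $\xi_i$. If $\omega'$ is $\omega$ with $\xi_i$ redrawn, the product $(u(\omega)-u(\omega'))(\xi_i-\xi_i')$ therefore has constant weak sign. Its mean is $2\mathbb E[u\xi_i]$.

In the finite problems, $V_0$ is the orthogonal projection of $U$ on additive functions, so $\mathbb E[UZ_j^n]=\mathbb E[Z_1^nZ_j^n]$. The left side converges by uniform integrability, and the right side tends to $\Gamma_{1j}$. Hence $\mathbb E[u\xi_i]=\mathbb E[Z_1\xi_i]$. By the Gram–Schmidt construction, this is positive when $Z_1\ne0$ and $i=1$, and is zero otherwise. So $u$ is unchanged by redrawing any other coordinate. By martingale convergence, $u$ is constant if $Z_1=0$, and is a nonconstant nondecreasing function of $Z_1$ otherwise.

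In the second case $\Psi$ is almost everywhere continuous, and Lemma 4 gives $U-\Psi(V_0)\to0$ in probability. Convolving $\Psi$ with a normal density makes it strictly increasing, so $c_{1/2}(a,b)\ne0$ almost surely. An interval on which $\Psi$ is constant would contradict Lemma 5(ii) when $\varphi\to0$. □

If $u$ is constant, Lemma 4(ii) shows that a constant utility is at distance $o(1)$. This case is therefore omitted from the next three proofs, each of which starts from a sequence of counterexamples.

**Theorem 2** *For all $\delta,\kappa>0$ there is $\varepsilon>0$ with the following property. Let $P$ be a product distribution with all $P_s(x)\ge\kappa$, and let $\preceq$ be a complete preorder with $\tau,\rho\le\varepsilon$. Then $d(\preceq,H\circ V_0)\le\delta$ for some nondecreasing function $H$.*

**Proof.** Choose a rounding $R$ of $[-1,1]$ to a finite grid, so fine that for independent $\omega,\omega'\sim\lambda_1$,
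$$\Pr[u(\omega)\ne u(\omega'),\ R(u(\omega))=R(u(\omega'))]<\delta.$$
The function $H=R\circ\Psi$ is nondecreasing, with finitely many values and finitely many discontinuities. Since $Z_1$ has a density, Lemma 4(ii) gives $\lim d(\preceq,H\circ V_0)<\delta$, a contradiction. □

Savage's remaining qualitative postulates separate beliefs from tastes.

**Theorem 3** *For every $\delta>0$ and every integer $m$ there is $\varepsilon>0$ with the following property. Let $S$ be finite, $|X|\le m$ and $P$ uniform. If $\preceq$ satisfies* **Sav 1** *to* **Sav 5** *and $\tau\le\varepsilon$, then there are a probability $Q$ on $S$ and a nondecreasing utility $\mu:X\to\mathbb R$ such that*
$$d\Big(\preceq,\ f\mapsto\sum_sQ(s)\,\mu(f(s))\Big)\le\delta.$$

**Proof.** Along a subsequence, $X$ and its order are fixed. Let $x^*$ and $x_*$ be a best and a worst consequence. Define vectors in $\mathbb R^S$ by $\Delta^x_s=v_s(x)-v_s(x_*)$, and put $\Delta=\Delta^{x^*}$. By **Sav 3**, $\Delta^x$ is nondecreasing in $x$, and $0\le\Delta^x\le\Delta$. These vectors have bounded Euclidean norms, and their entries tend to zero uniformly. We may assume that all their inner products converge. Since $Z_1\ne0$, we have $\lim\|\Delta\|>0$. Put
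$$\mu(x)=\lim\|\Delta^x\|/\|\Delta\|.$$

We claim that $\|\Delta^x-\mu(x)\Delta\|\to0$. This is clear if $\mu(x)=0$. Otherwise $x\succ x_*$. Draw $f$ uniformly, let $A=f^{-1}(x)$ and $B=f^{-1}(x_*)$, and obtain $g$ from $f$ by exchanging $x$ and $x_*$. Then $g$ is uniform too. By **Sav 2** and **Sav 4**,
$$c(f,g)=c(xAx_*,xBx_*)=c(x^*Ax_*,x^*Bx_*).$$
On the other hand,
$$V_0(f)-V_0(g)=D_x:=\sum_{s\in A}\Delta^x_s-\sum_{s\in B}\Delta^x_s,$$
which tends in law to a nondegenerate normal variable. By Lemma 6, $U-\Psi(V_0)\to0$ in probability with $\Psi$ strictly increasing. Hence $c(f,g)=\operatorname{sgn}D_x$ with probability tending to one.

The law of $(A,B)$ does not depend on $x$. So $D_x$ and $D_{x^*}$, computed from the same $(A,B)$, have the same sign with probability tending to one. Their joint limit is normal by the central limit theorem, so it has correlation one. This proves the claim.

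It follows that $V_0(f)-\sum_s\Delta_s\mu(f(s))$ has variance tending to zero. Take $Q(s)=\Delta_s/\sum_{s'}\Delta_{s'}$. Since $u$ is a strictly increasing function of $Z_1$, Lemma 4(ii) shows that the distance tends to zero, a contradiction. □

A *comparative probability* is a complete preorder on events such that $\emptyset\prec S$, $\emptyset\preceq A$ for all $A$, and $A\preceq B\Leftrightarrow A\cup C\preceq B\cup C$ whenever $C$ is disjoint from $A\cup B$. It is a preference satisfying **Sav 1** to **Sav 5** with two consequences.

**Corollary 1** *For every $\delta>0$ there is $\varepsilon>0$ such that any comparative probability on a finite set, with $\tau\le\varepsilon$ for uniformly drawn events, agrees with some probability measure on at least a fraction $1-\delta$ of all pairs of events.*

We turn to conditional acts for the criterion of [Dubois, Prade, & Sabbadin 1998]. Given a utility $\mu$ and a monotonic set function $\sigma$ with values in the same finite chain, the Sugeno utility is
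$$u_S(f)=\max_l\min(l,\sigma(F_l)),\qquad F_l=\{s:\mu(f(s))\ge l\}.$$

**Theorem 4** *For all $\delta,\kappa>0$ there is $\varepsilon>0$ with the following property. Let $P$ be a product distribution with all $P_s(x)\ge\kappa$. Let $\preceq$ be represented by a Sugeno utility, with $\tau,\rho\le\varepsilon$. Then there are a level $l$, a probability $Q$ on $S$ and a nondecreasing function $H$ such that*
$$d\big(\preceq,\ f\mapsto H(Q(F_l))\big)\le\delta.$$

**Proof.** Choose $\alpha$, not an atom, with $0<\lambda_1\{u>\alpha\}<1$. By Lemma 6, there is a number $t$ such that $\{U>\alpha\}$ and $\{V_0>t\}$ differ by a set of probability $o(1)$.

In each finite problem, for large $n$, $\{U>\alpha\}=\{u_S\ge l\}$ for some level $l$. Since $u_S(f)\ge l$ exactly when $\sigma(F_l)\ge l$, membership in this set depends only on $F_l$. Let $g$ be a conditionally independent copy of $f$ given $F_l$. The pair $(V_0(f),V_0(g))$ is a sum of independent, uniformly small vectors. Along a subsequence it has a normal limit with equal nondegenerate marginals. The two coordinates of this limit lie almost surely on the same side of $t$, so their correlation is one. Therefore
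$$\|V_0-\mathbb E[V_0\mid F_l]\|^2=\tfrac12\mathbb E(V_0(f)-V_0(g))^2\to0.$$
Now $\mathbb E[V_0\mid F_l]$ is a constant plus $\sum_{s\in F_l}e_s$ for some numbers $e_s$. These are nonnegative because $u_S$ is monotonic, and not all zero because $Z_1\ne0$. Take $Q$ proportional to $(e_s)$, and repeat the proof of Theorem 2 with $\mathbb E[V_0\mid F_l]$ in place of $V_0$. □

Under these assumptions, a Sugeno decision-maker whose conditional preferences are mostly well defined behaves, on most pairs of acts, as if she had one aspiration level and an ordinary probability of attaining it.

## 7 THE ROLE OF THE ASSUMPTIONS

The comparative probability of [Kraft, Pratt, & Seidenberg 1959] satisfies
$$\{1,3\}\prec\{4\},\quad\{1,4\}\prec\{2,3\},\quad\{3,4\}\prec\{1,5\},\quad\{2,5\}\prec\{1,3,4\}.\tag{9}$$
These comparisons are *balanced*: each state occurs equally often on both sides.

**Proposition 1** *The assumption on $\tau$ cannot be dropped from Theorem 1(a) or Theorem 3. Their conclusions cannot be made exact, however small $\tau$ is.*

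**Proof.** By (9), this order is at positive distance from additive functions, although it satisfies **Sav 1** to **Sav 5**.

For the second statement, take $n\ge6$ states. Compare events by cardinality, and break ties by the order above on the first five states. This is a comparative probability. For uniformly drawn events $\tau=O(n^{-1/2})$, since one state can matter only when the cardinalities differ by at most one. Add state $6$ to $\{4\}$ and to $\{2,5\}$ in (9). The four comparisons now involve equal cardinalities, and they remain strict and balanced. So no additive function represents the order. □

**Proposition 2** *There is a sequence of problems with five consequences, satisfying* **Sav 1** *and* **WS 2***, with $\tau\to0$, whose distance from all nondecreasing functions of additive utilities is bounded away from zero.*

**Proof.** Take $n$ states. Each gives nothing with probability $1-1/n$, and otherwise a prize drawn uniformly from $\{1,2,3,4\}$. Then $\tau\le2/n$. Rank acts by their number of prizes, except that all acts with three or more prizes are tied at the top. Rank single prizes by value, and pairs of prizes by
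$$11\prec12\prec13\prec22\prec23\prec14\prec24\prec33\prec34\prec44.$$

If two acts have different numbers of prizes on $A$, the one with more is weakly better in every common context. If each has one, there is no reversal because the list is monotonic in each prize. If each has two, they are tied unless the context has no prize. In the other cases they are always tied. So **WS 2** holds.

Place six prizes $1,2,2',3,3',4$ at distinct random states, a prime denoting a second copy. The three comparisons
$$\{2,2'\}\succ\{1,3\},\qquad\{3,3'\}\succ\{2,4\},\qquad\{1,4\}\succ\{2',3'\}$$
are balanced. So any nondecreasing function of an additive utility gets at least one wrong. Each comparison is uniformly distributed among the pairs of acts having exactly those prizes, at four distinct states. Each of these three sets of pairs has probability bounded away from zero. □

Thus the assumption on $\iota$ is needed in Theorem 1(b), and the dependence on $\kappa$ is needed in Theorem 2. The example is in the spirit of the totally ordered monoids of [Evans et al. 2001] that are not quotients of cancellative ones.

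## 8 CONCLUDING REMARKS

On randomly drawn acts, finiteness alone leaves little room between the sure-thing principle and additivity. A complete preorder that satisfies the principle and is far from additive must have an influential state. Under the weaker no-reversal principle, which qualitative theories need for conditioning, it must have an influential state or frequent ties. If it is far even from the nondecreasing transforms of additive utilities, and has no influential state, some consequences must also be rare.

Three questions remain open. The first is to find explicit bounds on $\varepsilon$. The second is whether Theorem 3 holds without a bound on the number of consequences. The third is to describe how a few influential states can combine with many negligible ones.
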